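\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title[Sharp Convergence of Weak Wolfe Methods]{Sharp Convergence of Weak Wolfe Methods for Convex-Composite Optimization}
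\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the convergence theorem of Burke and Engle for the weak Wolfe line search on convex-composite objectives $h(c(x))+g(x)$. The new theorem allows any closed proper convex $g$, has the best possible constant, admits a converse, and bounds the total number of function evaluations by $O(\epsilon^{-2})$. The argument also extends Powell's BFGS theorem to convex problems in which both $h$ and $g$ are nonsmooth: a damped BFGS method converges at the rate $O(1/N)$, without strong convexity or any assumption on the matrices it generates.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns line search methods for the convex-composite problem
\begin{equation}\tag{$\cP$}\label{P}
\operatorname*{minimize}_{x\in\R^n}\quad f(x):=h(c(x))+g(x).
\end{equation}
Here $c:\R^n\to\R^m$ is continuously differentiable, $h$ is a finite convex function, and $g$ is a closed proper convex function that may take the value $+\infty$. The change in $f$ from a point $x\in\dom g$ is predicted by the Gauss-Newton model
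\[
\Delta f(x;d):=h(c(x)+\nabla c(x)d)+g(x+d)-f(x).
\]
Any $d^k$ with $\Delta f(x^k;d^k)<0$ may serve as a search direction at the iterate $x^k$. A typical choice solves
\begin{equation}\tag{$\cP_k$}\label{Pk}
\operatorname*{minimize}_{d\in\R^n}\quad \Delta f(x^k;d)+\tfrac12\ip{d}{B_kd}
\end{equation}
for a symmetric positive definite matrix $B_k$.

Burke and Engle \cite{BE} formulated weak Wolfe conditions in terms of $\Delta f$, with parameters $0<\sigma_1<\sigma_2<1$ and $0<\mu<1$. Their convergence theorem \cite[Theorem 5.1]{BE} takes $g$ to be strictly continuous relative to its domain, bounds the directions and the Jacobians, and imposes Lipschitz conditions on $c$, $\nabla c$, $g$, and $h$. For an infinite run with $f(x^k)$ bounded below, it gives
\begin{equation}\label{eq:BE}
\sum_k\frac{\Delta f(x^k;d^k)^2}{\norm{d^k}+\norm{d^k}^2}<\infty .
\end{equation}
For smooth $f$ this is weaker than the classical condition of Wolfe and Zoutendijk \cite{Wolfe,Zout}. For directions from \ref{Pk} with $B_k$ and $B_k^{-1}$ bounded, it yields $\sum_k\norm{d^k}^3<\infty$, which corresponds to $O(\epsilon^{-3})$ iterations. The hypotheses on $g$ also exclude terms such as the entropy $\sum_i x_i\log x_i$.

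We remove all continuity hypotheses on $g$, replace the others by a one-sided curvature bound $L$, and prove that every weak Wolfe step satisfies
\begin{equation}\label{eq:intro}
f(x^k)-f(x^{k+1})\ge\gamma\min\left\{|\Delta f(x^k;d^k)|,\ \frac{\Delta f(x^k;d^k)^2}{L\norm{d^k}^2}\right\},
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma:=\min\left\{\sigma_1,\ \frac{1-\sigma_2^2}{2},\ \frac{1-\mu^2}{2}\right\}.
\end{equation}
The full statement, Theorem \ref{thm:main}, contains both \cite[Theorem 5.1]{BE} and the classical smooth result. The constant $\gamma$ cannot be increased. Moreover, all sequences of model decreases and direction lengths for which the right side of \eqref{eq:intro} is summable occur in some run (Theorem \ref{thm:converse}). We also bound the number of trial steps in the bisection search, and we prove stationarity of cluster points with no Lipschitz assumption at all.

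The proof in \cite{BE}, like the classical one, bounds the step length from below. Under our hypotheses no such bound exists (Remark \ref{rem:short}). We compare instead the models at the two ends of the step. The comparison shows that a short step must either detect curvature of $c$ or already achieve a fixed fraction of the decrease predicted for the full step.

Much more has been known for other globalizations of \ref{P}. Armijo searches were analyzed by Burke \cite{Burke} and, under weak smoothness assumptions, in \cite{BLPP,OFB}. A recent variant for additive problems permits steps longer than one, up to a prescribed cap \cite{FTT}. Trust-region and prox-linear methods have complexity $O(\epsilon^{-2})$ \cite{CGT,DP}. Thus it is the Wolfe search, and not the problem class, for which that order is new. The bisection procedure itself goes back, for nonsmooth functions, to Lewis and Overton \cite{LO}.

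The main use of a Wolfe search is in quasi-Newton methods. Powell \cite{Powell76} showed that it makes BFGS converge on smooth convex functions. Explicit rates were obtained by Jin, Jiang, and Mokhtari \cite{JJM} under strong convexity and by Ding, Jin, Yang, and Zhou \cite{DJYZ} without it. BFGS applied directly to a nonsmooth convex function is known to converge in special cases \cite{GL,Xie}. For additive problems, where $h$ is the identity, quasi-Newton analyses typically assume bounds on $B_k$ \cite{LSS,LW}, add regularization \cite{WFO}, or interleave forward-backward steps \cite{STP}. For convex problems with nonsmooth $h$, prox-linear methods attain the rate $O(1/N)$ \cite{BCP,MY}.

In Section \ref{sec:bfgs} we obtain this rate, and a linear rate under quadratic growth, for damped BFGS with both $h$ and $g$ nonsmooth. The method uses no problem constants, and its matrices are allowed to degenerate. The new ingredient is that the curvature condition of \cite{BE} identifies a multiplier with which to form the secant pair. We know of no earlier theorem of Powell's type in this generality.

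\section{Notation}

Vectors carry the Euclidean norm and matrices the induced norm. The closed unit ball is $\bB$, the segment from $x$ to $x'$ is $[x,x']$, and $\nabla c(x)\in\R^{m\times n}$ is the Jacobian. We fix $x^0\in\dom g$ and put
\[
\cL:=\{x\mid f(x)\le f(x^0)\}.
\]
By the \emph{smooth case} we mean that $m=1$, $h$ is the identity, and $g=0$.

Two facts from convex analysis are used without further comment. The subdifferential $\partial h$ is nonempty everywhere, has closed graph, and is bounded on bounded sets \cite[Theorems 23.4, 24.4, and 24.7]{Rock}. The function $g$ is continuous on every segment contained in $\dom g$ \cite[Theorem 10.2]{Rock}, although it need not be continuous relative to $\dom g$.

\section{Properties of the Gauss-Newton Model}

Let $x\in\dom g$. The function $\Delta f(x;\cdot)$ is closed and convex and vanishes at the origin, so
\begin{equation}\label{eq:hom}
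\Delta f(x;\tau d)\le\tau\,\Delta f(x;d)\qquad(0<\tau\le1).
\end{equation}
The point $x$ is \emph{stationary} if $\Delta f(x;\cdot)\ge0$. This is equivalent to $0\in\nabla c(x)^\top\partial h(c(x))+\partial g(x)$ \cite[Theorem 3.1]{BE}. For $b>0$ we measure stationarity by
\[
\chi_b(x):=-\min_d\left\{\Delta f(x;d)+\tfrac b2\norm d^2\right\}\ge0,
\]
which vanishes exactly at stationary points. If $d_b$ is the minimizer, strong convexity gives $\norm{b\,d_b}^2\le2b\chi_b(x)$. Hence $\sqrt{2b\chi_b(x)}$ dominates the norm of the prox-gradient used in \cite{DP}. In the smooth case it equals $\norm{\nabla f(x)}$.

If $x+e\in\dom g$ and $\lambda\in\partial h(c(x+e))$, the subgradient inequality gives
\begin{equation}\label{eq:upper}
f(x+e)-f(x)\le\Delta f(x;e)+\ip{\lambda}{c(x+e)-c(x)-\nabla c(x)e}.
\end{equation}
Only the upward curvature of $\ip{\lambda}{c(\cdot)}$ matters in this estimate, which suggests the following definition.

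\begin{definition}
For $L>0$, let $\Lambda_L$ be the set of $\lambda\in\R^m$ such that
\[
\ip{\lambda}{(\nabla c(x')-\nabla c(x))(x'-x)}\le L\norm{x'-x}^2\quad\text{whenever }[x,x']\subset\cL,
\]
and let $W_L:=\{w\in\R^m\mid\partial h(w)\cap\Lambda_L\ne\emptyset\}$.
\end{definition}

\begin{lemma}\label{lem:W}
Suppose $\nabla c$ is $L_{\nabla c}$-Lipschitz on $\cL$, and $h$ is $L_h$-Lipschitz on a closed ball $U$ of positive radius. Then $U\subset W_L$ for every positive $L\ge L_hL_{\nabla c}$.
\end{lemma}

\begin{proof}
The Cauchy-Schwarz inequality gives $L_h\bB\subset\Lambda_L$. All subgradients of $h$ at interior points of $U$ lie in $L_h\bB$. Since $\partial h$ has closed graph, each boundary point has at least one subgradient in $L_h\bB$.
\end{proof}

The next lemma is the usual quadratic upper bound, proved without leaving $\cL$.

\begin{lemma}\label{lem:descent}
Suppose $c(\cL)\subset W_L$. Let $x\in\cL$, $d\in\R^n$, and $r,D>0$ satisfy $\Delta f(x;rd)\le-rD$, and put $Q:=L\norm d^2$. Then, for $0\le s\le\min\{r,2D/Q\}$,
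\[
x+sd\in\cL\quad\text{and}\quad f(x+sd)\le f(x)-sD+\tfrac12Qs^2 .
\]
\end{lemma}

\begin{proof}
The function $\varphi(s):=f(x+sd)-f(x)$ is finite and continuous on $[0,r]$, and $\Delta f(x;sd)\le-sD$ there by \eqref{eq:hom}. By \eqref{eq:upper}, $\varphi(s)\le-sD+o(s)$, so $\varphi(s)<0$ for small $s>0$. Let $\tau$ be the first zero of $\varphi$ in $(0,r]$, or $\tau=r$ if there is none. Then $[x,x+\tau d]\subset\cL$. Given $s\in[0,\tau]$, choose $\lambda\in\partial h(c(x+sd))\cap\Lambda_L$ in \eqref{eq:upper} to obtain
\[
\varphi(s)\le-sD+\int_0^s\ip{\lambda}{(\nabla c(x+ud)-\nabla c(x))d}\,du\le-sD+\tfrac12Qs^2 .
\]
If $\tau<r$, then $\varphi(\tau)=0$, and this inequality forces $\tau\ge2D/Q$.
\end{proof}

We now compare the models at two points of a ray. The function $g$ enters both models exactly, and so it contributes nothing to the error.

\begin{lemma}\label{lem:compare}
Let $t,\mu>0$ and $r\ge t+\mu$, and suppose $x$ and $x+rd$ belong to $\dom g$. Put $x^+:=x+td$ and $w:=c(x^+)+\mu\nabla c(x^+)d$. For any $\lambda\in\partial h(w)$, define
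\begin{equation}\label{eq:pi}
\pi(s):=\ip{\lambda}{(\nabla c(x+sd)-\nabla c(x))d}.
\end{equation}
Then
\[
f(x^+)-f(x)+(r-t)\frac{\Delta f(x^+;\mu d)}{\mu}\le\Delta f(x;rd)+\int_0^t\pi(s)\,ds+(r-t)\pi(t).
\]
\end{lemma}

\begin{proof}
The function
\[
\ell(u):=h(w)+\ip{\lambda}{c(x^+)+u\nabla c(x^+)d-w}+g(x^++ud)-f(x^+)
\]
is finite and convex on $[0,r-t]$. We have $\ell(\mu)=\Delta f(x^+;\mu d)$, and the subgradient inequality gives $\ell(0)\le0$. Since $\mu\le r-t$, convexity implies
\[
(r-t)\frac{\Delta f(x^+;\mu d)}{\mu}\le\ell(r-t).
\]
The subgradient inequality also gives
\[
h(w)+\ip{\lambda}{c(x)+r\nabla c(x)d-w}\le h(c(x)+r\nabla c(x)d).
\]
As $x^++(r-t)d=x+rd$, it follows that
\begin{multline*}
f(x^+)-f(x)+\ell(r-t)\\
\le\Delta f(x;rd)+\ip{\lambda}{c(x^+)+(r-t)\nabla c(x^+)d-c(x)-r\nabla c(x)d}.
\end{multline*}
The last inner product equals $\int_0^t\pi(s)\,ds+(r-t)\pi(t)$.
\end{proof}

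\section{Weak Wolfe Steps for Convex-Composite Minimization}

From now on, $0<\sigma_1<\sigma_2<1$ and $0<\mu<1$.

\begin{definition}[Burke and Engle \cite{BE}]
Let $x\in\dom g$ and $D:=-\Delta f(x;d)>0$. A number $t>0$ is a \emph{weak Wolfe step} if
\begin{align}
f(x+td)&\le f(x)-\sigma_1tD,\tag{W1}\label{W1}\\
\Delta f(x+td;\mu d)&\ge-\sigma_2\mu D.\tag{W2}\label{W2}
\end{align}
The left side of \eqref{W2} may be $+\infty$.
\end{definition}

In the smooth case, \eqref{W2} reads $(1-\sigma_2)D\le\ip{\nabla f(x+td)-\nabla f(x)}{d}$. The following lemma is the substitute for this inequality.

\begin{lemma}\label{lem:curv}
Let $t\le1-\mu$ be a weak Wolfe step, and let $\lambda\in\partial h(w)$ and $\pi$ be as in Lemma \ref{lem:compare}. Then
\[
(1-\sigma_2)D\le f(x)-f(x+td)+\max_{0\le s\le t}\pi(s).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:compare} with $r=1$. By \eqref{W2}, its left side is at least $f(x+td)-f(x)-\sigma_2D$. Its right side is at most $-D+\max_{[0,t]}\pi$.
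\end{proof}

Algorithm \ref{alg:bisect} is the search used in \cite{BE,LO}. Its finite termination is proved in \cite[Lemma 5.2]{BE} for strictly continuous $g$. We drop that hypothesis and count the trials.

\begin{algorithm}[H]
\caption{Bisection Search}\label{alg:bisect}
\begin{algorithmic}[1]
\Require $x\in\dom g$ and $d$ with $\Delta f(x;d)<0$
\State $\alpha\gets0$, $\beta\gets\infty$, $t\gets1$
\Loop
\If{\eqref{W1} fails} $\beta\gets t$
\ElsIf{\eqref{W2} fails} $\alpha\gets t$
\Else{} \Return $t$
\EndIf
\State $t\gets2t$ if $\beta=\infty$, and $t\gets(\alpha+\beta)/2$ otherwise
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bisect}
Either Algorithm \ref{alg:bisect} returns a weak Wolfe step $t$, or $f(x+2^jd)\to-\infty$. In the first case, if $x\in\cL$ and $c(\cL)\subset W_L$, the number of trial steps is at most
\[
3+2\log_2\max\{1,t\}+\log_2\max\left\{\frac1\mu,\ \frac{L\norm d^2}{2(\sigma_2-\sigma_1)D}\right\}.
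\]
\end{lemma}

\begin{proof}
If the search is infinite and $\beta$ stays infinite, then \eqref{W1} holds at every $2^j$, and $f(x+2^jd)\to-\infty$.

At all times $\alpha$ satisfies \eqref{W1} and violates \eqref{W2}; for $\alpha=0$ this follows from \eqref{eq:hom}. A finite $\beta$ violates \eqref{W1}. Therefore a bracket of length $u:=\beta-\alpha\le\mu$ satisfies
\begin{equation}\label{eq:bracket}
\Delta f(x+\alpha d;ud)\le-\sigma_2uD,\qquad f(x+\beta d)-f(x+\alpha d)>-\sigma_1uD .
\end{equation}
In particular, $x+\beta d\in\dom g$. If bisection continued forever, then $u\to0$ while $\alpha$ and $\beta$ stay bounded. Since $\nabla c$ is uniformly continuous on bounded sets, \eqref{eq:upper} and \eqref{eq:bracket} would give $(\sigma_2-\sigma_1)uD\le o(u)$, which is impossible.

For the count, put $Q:=L\norm d^2$ and $\delta:=\min\{\mu,2(\sigma_2-\sigma_1)D/Q\}$. Apply Lemma \ref{lem:descent} at $x+\alpha d\in\cL$, with $r=\mu$ and with $\sigma_2D$ in place of $D$. For $0<u\le\delta$ it gives
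\[
f(x+(\alpha+u)d)-f(x+\alpha d)\le-\sigma_2uD+\tfrac12Qu^2\le-\sigma_1uD .
\]
By \eqref{eq:bracket}, every bracket is therefore longer than $\delta$.

If $t$ is returned while $\beta=\infty$, there are $1+\log_2t$ trials. Otherwise the first finite bracket has a length $\ell$ with $1\le\ell\le\max\{1,t\}$, and it is found in at most $2+\log_2\ell$ trials. If $i$ further trials are made, the last one bisects a bracket of length $2^{1-i}\ell>\delta$. Thus $i<1+\log_2(\ell/\delta)$, and the bound follows.
\end{proof}

\begin{algorithm}[H]
\caption{Weak Wolfe Descent}\label{alg:global}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Stop if $x^k$ is stationary; otherwise choose $d^k$ with $\Delta f(x^k;d^k)<0$
\State Choose any weak Wolfe step $t_k$, for instance by Algorithm \ref{alg:bisect}
\State $x^{k+1}\gets x^k+t_kd^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Along a run of Algorithm \ref{alg:global} we write
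\begin{gather*}
D_k:=-\Delta f(x^k;d^k),\qquad A_k:=f(x^k)-f(x^{k+1}),\qquad w^k:=c(x^{k+1})+\mu\nabla c(x^{k+1})d^k,\\
r_k:=\sup\{r\ge1\mid\Delta f(x^k;rd^k)=-rD_k\}\in[1,\infty].
\end{gather*}

\noindent\textbf{Assumption:}
\begin{itemize}
\item[A1:] For some $L>0$, the set $W_L$ contains $c(\cL)$ and every $w^k$.
\end{itemize}

By Lemma \ref{lem:W}, A1 holds for all choices of directions if $h$ is Lipschitz and $\nabla c$ is Lipschitz on $\cL$. It holds for every $h$ if $\cL$ and $\{d^k\}$ are bounded and $\nabla c$ is locally Lipschitz.

\begin{theorem}\label{thm:main}
Let $f$ be as in \ref{P}, let $\{x^k\}$ be generated by Algorithm \ref{alg:global}, and assume A1. With $\gamma$ as in \eqref{eq:gamma}, every completed iteration satisfies
\begin{equation}\label{eq:main}
A_k\ge\gamma\min\left\{r_kD_k,\ \frac{D_k^2}{L\norm{d^k}^2}\right\}.
\end{equation}
Consequently, one of these alternatives holds:
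\begin{enumerate}[label=(\alph*)]
\item the run stops at a stationary point;
\item $f$ is unbounded below on one of the search rays;
\item $f(x^k)\to-\infty$;
\item the run is infinite, $D_k/(1+\norm{d^k})\to0$, and
\[
\sum_{k=0}^\infty\min\left\{r_kD_k,\ \frac{D_k^2}{L\norm{d^k}^2}\right\}\le\frac{f(x^0)-\lim_kf(x^k)}{\gamma}<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{W1}, all iterates lie in $\cL$. Drop the index $k$, and fix a finite $r\ge1$ with $\Delta f(x;rd)=-rD$. Put
\[
Q:=L\norm d^2,\qquad T:=\min\{r,D/Q\},\qquad z:=t/T .
\]
We show that $A\ge\gamma TD$. Taking the supremum over $r$ then gives \eqref{eq:main}.

If $z\ge1$, then $A\ge\sigma_1TD$ by \eqref{W1}. Suppose $z<1$. We have $Qt\le zD$, and Lemma \ref{lem:descent} gives $[x,x+td]\subset\cL$ and
\begin{equation}\label{eq:first}
A\ge tD-\tfrac12Qt^2\ge TD\,\frac{1-(1-z)^2}{2}.
\end{equation}
This settles the case $1-z\le\max\{\sigma_2,\mu\}$.

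In the remaining case, $z<1-\sigma_2$ and $z<1-\mu$. Then $t+\mu<(1-\mu)r+\mu\le r$, so Lemma \ref{lem:compare} applies. By A1 we may take $\lambda\in\partial h(w)\cap\Lambda_L$, and then $\pi(s)\le Qs$ on $[0,t]$. Together with \eqref{W2}, the lemma yields
\[
-A-(r-t)\sigma_2D\le-rD+\tfrac12Qt^2+(r-t)Qt ,
\]
that is,
\[
A\ge tD-\tfrac12Qt^2+(r-t)\bigl[(1-\sigma_2)D-Qt\bigr].
\]
The term in square brackets is at least $(1-\sigma_2-z)D>0$, and $r-t\ge T(1-z)$. Using the second inequality in \eqref{eq:first}, we conclude that
\[
\frac{A}{TD}\ge\frac{1-(1-z)^2}{2}+(1-z)(1-\sigma_2-z)=\frac{1-\sigma_2^2}{2}+\frac{(1-\sigma_2-z)^2}{2}\ge\gamma .
\]

If (a) and (b) fail, the run is infinite by Lemma \ref{lem:bisect}. If (c) also fails, summing \eqref{eq:main} gives the bound in (d). The terms of the series tend to zero and $r_k\ge1$, so $\min\{D_k,D_k/\norm{d^k}\}\to0$.
\end{proof}

\begin{remark}
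In the smooth case $r_k=\infty$, and (d) becomes Zoutendijk's condition
\[
\sum_k\frac{\ip{\nabla f(x^k)}{d^k}^2}{\norm{d^k}^2}<\infty .
\]
\end{remark}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 5.1]{BE}. The hypotheses there include $\norm{d^k}\le M$, the bound $\norm{\nabla c}\le\widetilde M$ on $\cL$, Lipschitz continuity of $\nabla c$ on $\cL$, and $L_h$-Lipschitz continuity of $h$ on $c(\cL)+M\widetilde M\mu\bB$. These alone imply A1, by Lemma \ref{lem:W}. If also $g$ is $L_g$-Lipschitz on $(\cL+M\mu\bB)\cap\dom g$, as assumed there, then
\[
\mu D_k\le-\Delta f(x^k;\mu d^k)\le\mu K\norm{d^k},\qquad K:=L_h\widetilde M+L_g .
\]
The $k$th term of \eqref{eq:BE} is thus at most $\min\{KD_k,D_k^2/\norm{d^k}^2\}$, so (d) implies \eqref{eq:BE}.
\end{remark}

Combining the theorem with Lemma \ref{lem:bisect} bounds the total work. A trial step costs one evaluation of $c$ and $\nabla c$ and at most two of $h$ and $g$.

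\begin{corollary}\label{cor:complexity}
Assume A1 and $\inf f>-\infty$, and compute the steps by Algorithm \ref{alg:bisect}. Let $0<a\le b$ and $0<\vartheta\le1$. Suppose $aI\preceq B_k\preceq bI$, and that the objective value of $d^k$ in \ref{Pk} is at most $\vartheta$ times the optimal value. For $\epsilon>0$ put
\[
N_\epsilon:=\frac{2b\max\{1,2L/a\}\,(f(x^0)-\inf f)}{\gamma\vartheta\epsilon^2}.
\]
Then an iterate with $\sqrt{2b\chi_b(x^k)}\le\epsilon$ is reached within $N_\epsilon$ iterations, and the total number of trial steps up to that point is at most
\[
N_\epsilon\left(5+\log_2\max\left\{\frac1\mu,\ \frac{L}{(\sigma_2-\sigma_1)a}\right\}\right).
\]
\end{corollary}

\begin{proof}
The optimal value of \ref{Pk} is at most $-\chi_b(x^k)$, so $D_k\ge\frac a2\norm{d^k}^2+\vartheta\chi_b(x^k)$. Suppose the tolerance is not met for $k<N$. For these $k$ we have $D_k>\vartheta\epsilon^2/(2b)$, and \eqref{eq:main} gives $A_k\ge\gamma\min\{1,a/(2L)\}D_k$. Summation yields $N\le N_\epsilon$. Summing $A_k\ge\sigma_1t_kD_k$ yields $\sum_{k<N}t_k\le N_\epsilon$ as well. Now add the bounds of Lemma \ref{lem:bisect}, using $\log_2\max\{1,t_k\}\le t_k$ and $\norm{d^k}^2/D_k\le2/a$.
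\end{proof}

No first-order method has a dimension-free bound of smaller order than $\epsilon^{-2}$, even in the smooth case \cite{CDHS}.

For convergence without a rate, A1 can be omitted. Condition \eqref{eq:approx} below covers approximate solutions of \ref{Pk} with bounded $B_k$, and also the norm-constrained subproblems of \cite{BE} with radii bounded away from zero.

\begin{theorem}\label{thm:C1}
Let $f$ be as in \ref{P}, with no further hypotheses. Suppose a run of Algorithm \ref{alg:global} has a subsequence, indexed by $J$, along which $x^k\to\bar x$ and $d^k$ is bounded. Then $D_k\to0$ along $J$. If, in addition, there are $\vartheta,\eta,b>0$ such that
\begin{equation}\label{eq:approx}
\Delta f(x^k;d^k)\le\vartheta\min_{\norm d\le\eta}\left\{\Delta f(x^k;d)+\tfrac b2\norm d^2\right\}\qquad(k\in J),
\end{equation}
then $\bar x$ is stationary and $f(x^k)\to f(\bar x)$.
\end{theorem}

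\begin{proof}
The values $f(x^k)$ decrease, and lower semicontinuity gives $\bar f:=\lim_kf(x^k)\ge f(\bar x)>-\infty$. Hence $\bar x\in\dom g$ and $A_k\to0$.

Suppose $D_k\ge\epsilon>0$ on an infinite subset of $J$. On that subset $t_k\to0$ by \eqref{W1}. The segments $[x^k,x^{k+1}]$ therefore shrink to $\bar x$, and the points $w^k$ and any $\lambda^k\in\partial h(w^k)$ are bounded. By continuity of $\nabla c$, the corresponding functions \eqref{eq:pi} satisfy $\max_{[0,t_k]}\pi_k\to0$. Lemma \ref{lem:curv} now gives $(1-\sigma_2)\epsilon\le0$, a contradiction.

Assume \eqref{eq:approx}, and let $z\in\dom g$ with $\norm{z-\bar x}<\eta$. For large $k\in J$, the choice $d=z-x^k$ gives
\[
h(c(x^k)+\nabla c(x^k)(z-x^k))+g(z)+\tfrac b2\norm{z-x^k}^2\ge f(x^k)-D_k/\vartheta .
\]
In the limit,
\[
\Delta f(\bar x;z-\bar x)+\tfrac b2\norm{z-\bar x}^2\ge\bar f-f(\bar x)\ge0 .
\]
Taking $z=\bar x$ shows that $\bar f=f(\bar x)$. The inequality also shows that the origin is a local, hence global, minimizer of the convex function $\Delta f(\bar x;\cdot)+\frac b2\norm\cdot^2$. Thus $\chi_b(\bar x)=0$.
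\end{proof}

\section{Sharpness of the Convergence Theorem}

In this section $m=1$ and $h$ is the identity. In each example $\nabla c$ is $1$-Lipschitz, so A1 holds with $L=1$. We begin with the constant.

\begin{lemma}\label{lem:constant}
For every choice of $\sigma_1$, $\sigma_2$, and $\mu$, inequalities \eqref{eq:intro} and \eqref{eq:main} become false if $\gamma$ is replaced by a larger number.
\end{lemma}

\begin{proof}
Take $n=1$, $x^0=1$, and $d^0=-1$. In each case below $D_0=1$, so the minimum in either inequality equals $1$.

Let $c(x)=x^2/2$ and $g=0$, and take $t=1-\sigma_2$. Then \eqref{W2} is an equality, $A_0/t=(1+\sigma_2)/2>\sigma_1$, and $A_0=(1-\sigma_2^2)/2$.

The term $(1-\mu^2)/2$ matters only if $\mu>\sigma_2$. In that case keep $c$, let $g$ be the indicator of $[0,\infty)$, and let $t\downarrow1-\mu$. The left side of \eqref{W2} is $+\infty$, while $A_0/t\to(1+\mu)/2>\sigma_1$ and $A_0\to(1-\mu^2)/2$.

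Finally, let $c=0$ and $g(x)=\max\{x,-Kx\}$ with $K>0$, and take $t=(K+1)/(K+\sigma_1)>1$. The left side of \eqref{W2} is $K\mu>0$, and $A_0=\sigma_1t\to\sigma_1$ as $K\to\infty$.
\end{proof}

The next theorem is a converse to Theorem \ref{thm:main}(d). It shows that no stronger conclusion about the sequences $D_k$ and $\norm{d^k}$ can be drawn. Define
\[
\psi(u,v):=\begin{cases}u^2/v&v>0,\\0&u=v=0,\\+\infty&\text{otherwise.}\end{cases}
\]
This function is closed, proper, and convex.

\begin{theorem}\label{thm:converse}
For $x=(p,u,v,z)\in\R^2\times\R\times\R\times\R$, let $c(x)=\frac12\norm p^2$ and $g(x)=\psi(u,v)$. Let $\{\delta_k\}$ and $\{\eta_k\}$ be positive sequences. There is a run of Algorithm \ref{alg:global}, from some starting point, with $D_k=\delta_k$ and $\norm{d^k}=\eta_k$ for all $k$ if and only if
\[
\sum_{k=0}^\infty\min\{\delta_k,\ \delta_k^2/\eta_k^2\}<\infty .
\]
\end{theorem}

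\begin{proof}
Necessity follows from Theorem \ref{thm:main}, since $f\ge0$. For sufficiency, let $I:=\{k\mid\delta_k<\eta_k^2\}$, and list the other indices as $k_0<k_1<\cdots$. Both $\sum_{k\in I}\delta_k^2/\eta_k^2$ and $\sum_j\delta_{k_j}$ are finite. The iterations in $I$ will move only $p$, and the others only $(u,v,z)$. As $f$ is separable, the two constructions are independent.

Choose $p^0$ with $\norm{p^0}^2=\sum_{i\in I}\delta_i^2/\eta_i^2$. We maintain the inequality $\norm{p^k}^2\ge\sum_{i\in I,\,i\ge k}\delta_i^2/\eta_i^2$. For $k\in I$ it provides $e\in\R^2$ with $\norm e=\eta_k$ and $\ip{p^k}{e}=-\delta_k$. Take
\[
d^k=(e,0,0,0),\qquad t_k=(1-\sigma_2)\delta_k/\eta_k^2 .
\]
Then $D_k=\delta_k$, condition \eqref{W2} is an equality, and $A_k=\frac12(1+\sigma_2)t_k\delta_k$, which gives \eqref{W1}. Since $\norm{p^{k+1}}^2=\norm{p^k}^2-(1-\sigma_2^2)\delta_k^2/\eta_k^2$, the inequality persists.

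Put $F_j:=\sum_{i\ge j}\delta_{k_i}$. If the list has only $N$ entries, then $0\le j\le N$ and $F_N=0$. Choose $v_j>0$ recursively, so small that $\xi_j:=(\sqrt{F_jv_j},v_j)$ satisfies
\[
\norm{\xi_j}\le\tfrac12\eta_{k_j},\qquad\norm{\xi_j}\le\tfrac12\eta_{k_{j-1}},\qquad(1+\mu)v_j<\mu v_{j-1},
\]
omitting conditions with a nonexistent index. Note that $\psi(\xi_j)=F_j$. Start with $(u,v)=\xi_0$ and $z=0$. At iteration $k=k_j$, take $t_k=1$ and $d^k=(0,\xi_{j+1}-\xi_j,\zeta)$, with $\zeta$ chosen to make $\norm{d^k}=\eta_k$. Then $A_k=D_k=F_j-F_{j+1}=\delta_k$, so \eqref{W1} holds. The $v$-coordinate of $x^{k+1}+\mu d^k$ is $(1+\mu)v_{j+1}-\mu v_j<0$, so the left side of \eqref{W2} is $+\infty$.
\end{proof}

\begin{remark}
The choice $\delta_k=2^{-k}$ and $\eta_k=4^{-k}$ shows that \eqref{eq:BE} can fail when $g$ is not Lipschitz. The choice $\delta_k=\eta_k=2^{-k}$ shows that $\sum_kD_k^2/\norm{d^k}^2$ can diverge. Convergence of the latter series is asserted for backtracking in \cite[Theorem 4.1(c)]{BE}, but a minimum with $D_k$ is needed there too. Indeed, for $c(x)=x^2/2$, $g=0$, and $\sigma_1\le\frac12$, backtracking accepts the unit steps $d^k=-2^{-k-1}$ from $x^k=1+2^{-k}$, and every term exceeds $1$.
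\end{remark}

\begin{remark}
The restriction $\mu<1$ is necessary. Let $\mu\ge1$ and $c(x)=x$, let $g$ be the indicator of $[0,\infty)$, and take $x^0=1$ and $d^k=-x^k$. Every $t\in(0,1]$ satisfies \eqref{W1} and \eqref{W2}. With $t_k=2^{-k-1}$, the iterates converge to a positive, and hence nonstationary, point.
\end{remark}

\begin{remark}\label{rem:short}
Weak Wolfe steps have no positive lower bound in terms of $D$, $\norm d$, and $L$. Let $c=0$ and $g(x)=\max\{-Kx,\ \sigma_2-1-\sigma_2x\}$ with $K>1$, and take $x=0$ and $d=1$. Then $D=1$, and $t=(1-\sigma_2)/(K-\sigma_2)$ is a weak Wolfe step. As $K\to\infty$ the step tends to zero, although the decrease $Kt$ tends to $1-\sigma_2$.
\end{remark}

\section{BFGS for Convex-Composite Minimization}\label{sec:bfgs}

Corollary \ref{cor:complexity} assumes uniform bounds on $B_k$, which quasi-Newton updates need not respect. For convex problems, Lemma \ref{lem:curv} lets us dispense with them. Let $\cM:=\bigcup_w\partial h(w)$ be the set of all multipliers.

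\medskip
\noindent\textbf{Assumption:}
\begin{itemize}
\item[A2:] There is $L>0$ such that, for every $\lambda\in\cM$, the function $\ip{\lambda}{c(\cdot)}$ is convex, and $y:=(\nabla c(x')-\nabla c(x))^\top\lambda$ satisfies $\norm y^2\le L\ip{y}{x'-x}$ for all $x,x'\in\cL$.
\end{itemize}

The inequality in A2 holds whenever $\ip{\lambda}{c(\cdot)}$ is convex with $L$-Lipschitz gradient on $\R^n$ \cite[Theorem 2.1.5]{Nesterov}. Thus A2 holds if $h$ is Lipschitz and nondecreasing in each coordinate and the components of $c$ are convex with Lipschitz gradients. This covers convex minimax problems and exact penalty functions for convex programs, with arbitrary $g$.

Under A2 the model is a minorant. For $\lambda\in\partial h(c(x)+\nabla c(x)e)$,
\[
h(c(x+e))-h(c(x)+\nabla c(x)e)\ge\ip{\lambda}{c(x+e)-c(x)-\nabla c(x)e}\ge0,
\]
and therefore
\begin{equation}\label{eq:minorant}
\Delta f(x;e)\le f(x+e)-f(x)\qquad(x\in\dom g,\ e\in\R^n).
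\end{equation}
In particular, stationary points are global minimizers.

\begin{algorithm}[H]
\caption{Damped BFGS with Weak Wolfe Steps}\label{alg:bfgs}
\begin{algorithmic}[1]
\Require $x^0\in\dom g$, a symmetric positive definite $B_0$, and $0<\kappa\le\frac12$
\For{$k=0,1,\dots$}
\State Let $d^k$ solve \ref{Pk}; stop if $d^k=0$
\State Choose any weak Wolfe step $t_k$; set $s^k\gets t_kd^k$ and $x^{k+1}\gets x^k+s^k$
\State Choose any $\lambda^k\in\cM$; set $y^k\gets(\nabla c(x^{k+1})-\nabla c(x^k))^\top\lambda^k$
\If{$t_k\le1-\mu$ and $A_k+\ip{y^k}{d^k}<(1-\sigma_2)D_k$}
\State Replace $\lambda^k$ by any element of $\partial h(w^k)$ and recompute $y^k$
\EndIf
\State Choose $\kappa_k\in[\kappa/\max\{1,t_k\},\ \kappa]$
\State $\bar y^k\gets\theta_ky^k+(1-\theta_k)B_ks^k$, with $\theta_k\le1$ maximal such that $\ip{\bar y^k}{s^k}\ge\kappa_k\ip{s^k}{B_ks^k}$
\State $\displaystyle B_{k+1}\gets B_k-\frac{B_ks^k(B_ks^k)^\top}{\ip{s^k}{B_ks^k}}+\frac{\bar y^k(\bar y^k)^\top}{\ip{\bar y^k}{s^k}}$
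\EndFor
\end{algorithmic}
\end{algorithm}

With $\kappa_k=\kappa=0.2$ and $\lambda^k$ a multiplier of \ref{Pk}, the update is the one Powell proposed for sequential quadratic programming \cite{Powell78}. Our only addition is the replacement of $\lambda^k$ in lines 5--7. It never occurs after a unit step, and it has no effect when $h$ is linear.

Since $\ip{\bar y^k}{s^k}>0$, the matrices remain positive definite. They need not be uniformly so: if $c$ is affine, then $\det B_k\le\kappa^k\det B_0$. We track them with the potential of Byrd and Nocedal \cite{BN},
\[
\Psi(B):=\tr(B/L)-\ln\det(B/L)-n\ge0 .
\]
The way it is converted into explicit rates follows the smooth analyses \cite{JJM,DJYZ}.

\begin{lemma}\label{lem:potential}
Assume A2 and $\inf f>-\infty$. Then Algorithm \ref{alg:bfgs} is well defined, and every completed iteration satisfies
\[
\chi_L(x^k)\le C\,A_k\exp\bigl(1+\Psi(B_k)-\Psi(B_{k+1})\bigr),\qquad C:=\frac{2}{\kappa\sigma_1(1-\max\{\sigma_2,\mu\})}.
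\]
\end{lemma}

\begin{proof}
We omit the index $k$, except in $\kappa_k$, and write $B_+$ for $B_{k+1}$. The optimality condition for \ref{Pk} says that $-Bd$ is a subgradient of $\Delta f(x;\cdot)$ at $d$:
\begin{equation}\label{eq:opt}
\Delta f(x;e)\ge-D-\ip{Bd}{e-d}\qquad(e\in\R^n).
\end{equation}
Taking $e=0$ gives $D\ge P:=\ip{d}{Bd}$. If $d\ne0$, then $D>0$, and a weak Wolfe step exists by Lemma \ref{lem:bisect}. Put
\[
q:=\frac{\norm{Bs}^2}{\ip{s}{Bs}},\qquad\tau:=\frac{\ip ys}{\ip{s}{Bs}},\qquad\rho:=\frac{\ip{\bar y}{s}}{\ip{s}{Bs}}.
\]
By A2, $\tau\ge0$. If $\tau\ge\kappa_k$, then $\theta=1$; otherwise $\theta=(1-\kappa_k)/(1-\tau)$. In both cases $\frac12\le\theta\le1$ and $\rho=\max\{\tau,\kappa_k\}$.

First, add $\frac L2\norm e^2$ to \eqref{eq:opt} and minimize over $e$. Since $\norm{Bd}^2=qP\le qD$, this gives
\begin{equation}\label{eq:b1}
\chi_L(x)\le D-P+\frac{\norm{Bd}^2}{2L}\le D\left(1+\frac q{2L}\right)\le D\exp\left(\frac q{2L}\right).
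\end{equation}

Second, we claim that
\begin{equation}\label{eq:b2}
D\le C\rho A .
\end{equation}
If $t>1-\mu$, then \eqref{W1} gives $\rho A\ge\kappa_k\sigma_1tD\ge\kappa\sigma_1(1-\mu)D$. Suppose $t\le1-\mu$, so that $\rho\ge\kappa_k=\kappa$. After lines 5--7 we have
\[
(1-\sigma_2)D\le A+\ip yd .
\]
This is immediate if $\lambda$ was kept. If $\lambda$ was replaced, it follows from Lemma \ref{lem:curv}, because $\pi$ is nondecreasing by A2 and $\pi(t)=\ip yd$. Moreover, $\ip yd=\tau tP\le\rho tD\le\rho A/\sigma_1$. Hence
\[
(1-\sigma_2)D\le\rho A\left(\frac1\kappa+\frac1{\sigma_1}\right)\le\frac{2\rho A}{\kappa\sigma_1},
\]
which proves \eqref{eq:b2}.

Third, A2 and the Cauchy-Schwarz inequality give
\[
\norm{\bar y}\le\theta\sqrt{L\ip ys}+(1-\theta)\sqrt{q\ip{s}{Bs}}\le\sqrt{\theta L+(1-\theta)q}\,\sqrt{\ip{\bar y}{s}} .
\]
The BFGS update satisfies $\tr B_+=\tr B-q+\norm{\bar y}^2/\ip{\bar y}{s}$ and $\det B_+=\rho\det B$ \cite{BN}. Therefore
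\begin{equation}\label{eq:b3}
\Psi(B_+)-\Psi(B)\le\theta\left(1-\frac qL\right)-\ln\rho\le1-\frac q{2L}-\ln\rho .
\end{equation}
By \eqref{eq:b1} and \eqref{eq:b2}, $\chi_L(x)\le CA\exp(q/(2L)+\ln\rho)$, and \eqref{eq:b3} bounds the exponent.
\end{proof}

\begin{theorem}\label{thm:bfgs}
Assume A2 and $f^*:=\inf f>-\infty$, and let $S:=\argmin f$. If Algorithm \ref{alg:bfgs} stops, it does so at a point of $S$. If it completes $N\ge1$ iterations, then the following hold with $C_N:=C\exp(1+\Psi(B_0)/N)$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\min_{k<N}\chi_L(x^k)\le\frac{C_N\,(f(x^0)-f^*)}{N}.
\]
\item If $S\ne\emptyset$ and $\dist(x,S)\le R$ on $\cL$, then
\[
f(x^N)-f^*\le\frac{2C_N\,(f(x^0)-f^*+LR^2)}{N}.
\]
\item If $S\ne\emptyset$ and $f(x)-f^*\ge\frac\omega2\dist(x,S)^2$ on $\cL$ for some $\omega>0$, then
\[
f(x^N)-f^*\le(f(x^0)-f^*)\exp\left(-\frac{N}{C_N(2+4L/\omega)}\right).
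\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $d^k=0$, then $x^k\in S$ by \eqref{eq:opt} and \eqref{eq:minorant}. In a completed iteration $\chi_L(x^k)>0$. Multiplying the inequalities of Lemma \ref{lem:potential} and using $\Psi(B_N)\ge0$, we get $\prod_{k<N}A_k/\chi_L(x^k)\ge C_N^{-N}$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:mean}
\sum_{k<N}\frac{A_k}{\chi_L(x^k)}\ge\frac N{C_N}.
\end{equation}
Since $\sum_{k<N}A_k\le f(x^0)-f^*$, this proves (a).

Now let $S\ne\emptyset$, and put $E_k:=f(x^k)-f^*$ and $R_k:=\dist(x^k,S)$. We may assume $E_N>0$. The set $S$ is closed, so it has a point $x^*$ nearest to $x^k$. Test the definition of $\chi_L(x^k)$ with $d=\tau(x^*-x^k)$, where $\tau:=E_k/(E_k+LR_k^2)$. By \eqref{eq:hom} and \eqref{eq:minorant},
\begin{equation}\label{eq:gap}
\chi_L(x^k)\ge\tau E_k-\tfrac12L\tau^2R_k^2\ge\frac{E_k^2}{2(E_k+LR_k^2)}.
\end{equation}
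In case (b), it follows that
\[
\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{A_k}{E_k^2}\ge\frac{1}{2(E_0+LR^2)}\,\frac{A_k}{\chi_L(x^k)}.
\]
In case (c), \eqref{eq:gap} gives $\chi_L(x^k)\ge E_k/(2+4L/\omega)$, so
\[
\ln\frac{E_k}{E_{k+1}}\ge\frac{A_k}{E_k}\ge\frac1{2+4L/\omega}\,\frac{A_k}{\chi_L(x^k)}.
\]
In each case, sum over $k<N$ and apply \eqref{eq:mean}.
\end{proof}

\begin{remark}
In the smooth case, take $\kappa\le1-\sigma_2$ and $\kappa_k=\kappa/\max\{1,t_k\}$. Condition \eqref{W2} gives $\ip{y^k}{s^k}/\ip{s^k}{B_ks^k}\ge(1-\sigma_2)/t_k\ge\kappa_k$, so no damping occurs. Algorithm \ref{alg:bfgs} is then the classical BFGS method studied in \cite{Powell76,JJM,DJYZ}.
\end{remark}

\begin{remark}
Let $B_0=bI$. If $b\ge L$, then A2 holds with $b$ in place of $L$. With that constant $\Psi(B_0)=0$, and the bounds do not depend on $n$. If $b<L$, then $\Psi(B_0)\le n\ln(L/b)$, so $C_N\le C\exp(2)$ once $N\ge n\ln(L/b)$. Unlike Corollary \ref{cor:complexity}, the theorem counts only iterations, and it assumes exact solutions of \ref{Pk}.
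\end{remark}

\begin{corollary}
Let $h$ be Lipschitz and nondecreasing in each coordinate, let the components of $c$ be convex and twice continuously differentiable, and let $\cL$ be bounded. Then, for every $B_0$, an infinite run of Algorithm \ref{alg:bfgs} satisfies $f(x^N)-\min f=O(1/N)$, and all its cluster points minimize $f$.
\end{corollary}

\begin{proof}
Here $f$ is closed and convex, so $\cL$ is compact and convex and $S\ne\emptyset$. The set $\cM$ is bounded and consists of nonnegative vectors. Hence there is $L>0$ such that the Hessian of $\ip{\lambda}{c(\cdot)}$ lies between $0$ and $LI$ on $\cL$ for all $\lambda\in\cM$. The vector $y$ in A2 equals $G(x'-x)$, where $G$ is the average of this Hessian over $[x,x']$. Since $G^2\preceq LG$, A2 holds. Apply Theorem \ref{thm:bfgs}(b) and the lower semicontinuity of $f$.
\end{proof}

\end{document}
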